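# Online Convex Optimization with Energy Harvesting Constraints and a Fourth-Root Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large a battery is needed for online convex optimization (OCO) when energy arrivals are i.i.d. with an unknown distribution. For $T$ slots and dimension $n$, Asgari and Neely obtained $O(\sqrt{T\log n})$ regret with capacity $O(\sqrt T)$. We show that much less capacity is needed when the losses, otherwise arbitrary, do not react to the arrivals. For every sequence of Lipschitz convex losses, capacity $O(T^{1/4}/\sqrt\delta)$ gives the same regret for all but a fraction $\delta$ of the possible mean arrival rates. For all but two mean rates, capacity $O(T^{1/4})$ suffices for smooth losses and $O(\log T)$ suffices for linear losses. Each order is optimal. Losses that react to the arrivals force capacity $\Omega(\sqrt T)$, and at that capacity the algorithm recovers the earlier theorem. For smooth, strongly convex losses the optimal regret is $\Theta(T^{1/3})$. All upper bounds follow from one theorem, which measures the cost of a finite battery by a second difference of the hindsight value function.

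**Key words:** online learning; energy harvesting; battery sizing; regret lower bounds

## 1 INTRODUCTION

A device harvests energy and divides it among $n$ subsystems on slots $t\in\{1,\dots,T\}$. On slot $t$ it receives energy $E_t$, selects a nonnegative vector $X_t\in\mathbb R^n$, and then learns a convex loss function $L_t$. Its battery has capacity $B_{max}$, starts at $B_0=0$, and imposes

$$\|X_t\|_1\le B_{t-1}+E_t,\qquad B_t=\min\{B_{t-1}+E_t-\|X_t\|_1,\ B_{max}\}.\tag{1}$$

The arrivals are i.i.d. with unknown mean $\mu$. The device is compared with the best fixed vector that uses at most $\mu$ per slot. Asgari and Neely [1, Theorem 5.3 and Section 5.4] proved that regret $O(\sqrt{T\log n})$ is attainable with $B_{max}=O(\sqrt T)$. Three obstacles stand in the way of a smaller battery:

- A small battery forces the energy outflow to deviate from $\mu$ by order $1/B_{max}$ per slot. Charging these deviations at the Lipschitz rate costs $T/B_{max}$.
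- For one fixed smooth loss, upward and downward deviations cancel to first order. Here the losses vary arbitrarily. If spending is steered by a battery level that depends on past losses, the loss sequence can prevent the cancellation.
- The controller knows neither $\mu$ nor which subsystems should absorb a deviation.

This paper separates the decision into a *budget* and an *allocation*. The budget is produced by a nonlinear filter that sees only the arrivals. The allocation minimizes the regularized past loss within that budget. The analysis charges for changes in the *distribution* of the budget, which are much smaller than the changes along its sample path.

### 1.1 Wireless transmission example

The main application in [1] is power allocation over $n$ channels, with

$$L_t(x)=-\sum_{i=1}^n\log(1+\gamma_t(i)x(i)).$$

Suppose the gains $\gamma_t(i)\ge0$ are bounded and independent of the energy source. They may vary arbitrarily over time. To come within $\varepsilon$ of the best fixed allocation in average rate, [1] uses a battery of order $1/\varepsilon$. The algorithm below needs order $1/\sqrt\varepsilon$ over a horizon of the same order, provided $\mu$ is not exactly the minimum or maximum allowed power. No controller can do with a smaller order.

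### 1.2 Why smoothness is not needed: An example

Let $L_t(x)=2\max\{1/4-x(1),0\}-x(2)$, let at most one unit be spent per slot, and let $1/4<\mu<1$. The best fixed decision is $(1/4,\mu-1/4)$. It lies on a kink of the loss for every such $\mu$, so scaling it by $1\pm r$ loses order $r$ on average. However, passing small fluctuations to the second subsystem loses nothing on average.

What matters is the optimal loss as a function of the budget. This is a convex function of one variable, so it can be sharply curved only on a small set.

### 1.3 Related work

OCO with energy harvesting was introduced by Yu and Neely [2], and its dimension dependence was improved in [1]. Both use capacity of order $\sqrt T$ for regret of order $\sqrt T$.

Smaller buffers are known to suffice in stationary problems. For one fixed smooth utility, Srivastava and Koksal [3] obtain a utility gap of order $(\log B_{max})^2/B_{max}^2$. Inverse-square laws of this kind go back to Tse [4] and to Berry and Gallager [5]. Huang and Neely [6] obtain polylogarithmic batteries for a class of stochastic networks. These works do not treat arbitrary unknown losses.

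Recent papers allow adversarial supply or consumption in other models. The storage controllers in [7, 8] compete with disturbance-action policies when the store leaks and never saturates. Braverman et al. [9] compete with experts whose cumulative spending stays near a schedule. Chiefari et al. [10] treat replenishable budgets when rewards are seen before acting. We know of no earlier guarantee of $O(\sqrt T)$ regret in the model of [1] with capacity polynomially smaller than $\sqrt T$.

Several tools below are borrowed. The allocation rule is follow-the-regularized-leader [11], with a regularizer modeled on the amplitude-direction split of [1]. Section 4 uses the backward coupling of Loynes [12] and a moment argument in the style of Chatterjee [13]. Corollary 5.4 uses the Hardy–Littlewood covering argument. The lower bounds use drift arguments in the tradition of [4, 5].

### 1.4 Our contributions

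Theorem 5.3 bounds the regret by the usual learning term, a start-up term, and a second difference of the hindsight value function. Theorem 6.1 gives a lower bound in terms of the same second difference, for every constant loss and every arrival distribution.

The table gives the capacity that is necessary and sufficient for $O(\sqrt T)$ regret, in the worst case over each class. Quantities other than $T$ and $\delta$ are held fixed. Losses are *oblivious* if they are independent of the arrivals, and $A_{min},A_{max}$ are the limits on spending per slot.

| Losses | Mean arrival rate | Capacity |
|---|---|---|
| Oblivious, Lipschitz | all but a fraction $\delta\in[T^{-1/2},1/4]$ | $\Theta(T^{1/4}/\sqrt\delta)$ |
| Oblivious, smooth | $\mu\notin\{A_{min},A_{max}\}$ | $\Theta(T^{1/4})$ |
| Oblivious, $\nu$-Hölder gradient | $\mu\notin\{A_{min},A_{max}\}$ | $\Theta(T^{1/(2+2\nu)})$ |
| Oblivious, linear | $\mu\notin\{A_{min},A_{max}\}$ | $\Theta(\log T)$ |
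| Adaptive, linear or Lipschitz | any | $\Theta(\sqrt T)$ |

The upper bound in the last row is the result of [1]. Every upper bound keeps the $\sqrt{\log n}$ dependence of the regret, with a battery independent of $n$. The last row shows that some restriction on the adversary is unavoidable. Under strong convexity the regret also improves, to the optimal order $T^{1/3}$.

## 2 PROBLEM FORMULATION

As in [1], decisions lie in

$$\mathcal X=\{x\in\mathbb R^n:\ x\ge0,\ A_{min}\le\|x\|_1\le A_{max}\},$$

where $A_{max}>0$. The controller sees $E_t$ before choosing $X_t$, and sees the whole function $L_t$ afterwards. For $a\ge A_{min}$ let $\mathcal X(a)=\{x\in\mathcal X:\|x\|_1\le a\}$. The regret is that of [1]:

$$Regret(T)=\mathbb E\Big[\sum_{t=1}^TL_t(X_t)-\min_{x\in\mathcal X(\mu)}\sum_{t=1}^TL_t(x)\Big].$$

Write $y^+=\max\{y,0\}$ and $y^-=(-y)^+$. Logarithms are natural unless a base is shown.

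### 2.1 Assumptions

The arrivals are i.i.d. in a known interval $I=[E_{min},E_{max}]$ of length $R>0$, with $0\le A_{min}\le E_{min}$. Their mean $\mu$ and variance $\sigma^2\le R^2/4$ are unknown.

Each $L_t$ is convex and has, at every point of $\mathcal X$, a subgradient with $\ell_\infty$ norm at most $G$. Hence it is $G$-Lipschitz in $\ell_1$. Let $\alpha\ge0$ be such that every $L_t$ is $\alpha$-strongly convex in $\ell_1$. The general case is $\alpha=0$.

The losses are *oblivious* if $(L_1,\dots,L_T)$ is independent of $(E_1,\dots,E_T)$. This includes every deterministic sequence, even one designed with knowledge of the algorithm and the arrival distribution. They are *adaptive* if $L_t$ may depend on the history before slot $t$.

### 2.2 The value function

Define

$$V(a)=\mathbb E\Big[\min_{x\in\mathcal X(a)}\frac1T\sum_{t=1}^TL_t(x)\Big],\qquad a\ge A_{min}.$$

This function is nonincreasing. It is convex because a mixture of decisions is feasible for the same mixture of budgets. It is $G$-Lipschitz because a decision can be scaled down to fit a smaller budget. Extend $V$ linearly to $a<A_{min}$, using its right derivative at $A_{min}$. All three properties are preserved.

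For $r>0$ and $p\ge2$ define

$$\Delta(r)=V(\mu+r)+V(\mu-r)-2V(\mu),\qquad \Delta_p(r)=\sup_{y\ge r}\ (r/y)^p\,\Delta(y).$$

The function $\Delta$ is nondecreasing and $0\le\Delta(r)\le Gr$. Set $\Delta(0)=0$.

Fix a subgradient $g\le0$ of $V$ at $\mu$. The corresponding Bregman divergence satisfies

$$D(a):=V(a)-V(\mu)-g(a-\mu)\ge0,\qquad D(\mu+r)+D(\mu-r)=\Delta(r).\tag{2}$$

## 3 ALGORITHM

The parameters are a step size $\eta$, an even integer $p\ge2$, and a working capacity $b$ with $8pR\le b\le B_{max}$. Put

$$h=8pR^2/b,$$

and let $m$ be the smallest power of two with $m\ge pR^2/h^2$. Since $h\le R$, we have $m<2pR^2/h^2\le b^2/(64R^2)$. Therefore

$$R\sqrt{p/m}\le h,\qquad mh\le b/4,\qquad \sigma\sqrt m\le b/16.\tag{3}$$

### 3.1 The budget

Let $\hat\mu_k=(E_1+\dots+E_k)/k$ and $\hat\mu=\hat\mu_m$. Define the increasing function $\psi:\mathbb R\to(0,b)$ by

$$\psi(z)=\frac b2\Big(1+\frac{z-\hat\mu}{h+|z-\hat\mu|}\Big).$$

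Start from $Z_m=E_{min}$. For $t>m$ let $Z_t$ be the unique solution of

$$Z_t+\psi(Z_t)=\psi(Z_{t-1})+E_t.\tag{4}$$

Let $k(t)$ be the largest power of two not exceeding $\min\{t,m\}$. The budget is

$$U_t=\begin{cases}\hat\mu_{k(t)}&\text{if }t\le2m,\\ Z_t&\text{if }t>2m.\end{cases}\tag{5}$$

### 3.2 The allocation

For $x\ge0$ with amplitude $A=\|x\|_1$, define

$$\Phi(x)=A_{max}\sum_{i=1}^nx(i)\log\frac{n\,x(i)}{A}+\frac{A^2}2,$$

where terms with $x(i)=0$ are zero. The sum equals $A$ times the Kullback–Leibler divergence of the direction $x/A$ from the uniform vector. So $\Phi$ does not increase when $x$ is scaled down, and on $\mathcal X$

$$0\le\Phi\le\Phi_{max}:=A_{max}^2(\tfrac12+\log n).$$

Define

$$F_t(x)=\frac{\Phi(x)}\eta+\sum_{\tau=1}^tL_\tau(x),\qquad W_t(a)=\min_{x\in\mathcal X(a)}F_t(x).$$

When $\alpha>0$ we allow $\eta=\infty$, which removes the regularizer.

### 3.3 Algorithm specification

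**Algorithm 1: Budget-Allocation algorithm.** On each slot $t=1,\dots,T$:

1. Observe $E_t$ and compute $U_t$ by (4) and (5).
2. Let $Y_t$ minimize $F_{t-1}$ over $\mathcal X(U_t)$.
3. Let $s_t=(\|Y_t\|_1-B_{t-1}-E_t)^+$. Obtain $X_t$ by scaling $Y_t$ to amplitude $\|Y_t\|_1-s_t$.
4. Play $X_t$, update the battery, and observe $L_t$.

Lemma 4.1 below gives $U_t\in I$, so Step 2 is well defined. Since $E_t\ge A_{min}$, Step 3 gives $X_t\in\mathcal X$. It also enforces (1) on every sample path. We call $s_t=\|Y_t-X_t\|_1$ the *shortage*.

### 3.4 Algorithm intuition

Equation (4) describes a virtual battery that holds $\psi(Z_t)$ and releases $Z_t$. It never empties or overflows, so in steady state its mean release is exactly $\mu$, even if $\hat\mu$ is inaccurate. The curve $\psi$ is steep near $\hat\mu$, so the stored energy can move through most of its range while the release changes by only $O(h)$.

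The filter starts at its lowest state so that its distribution moves in one direction only. The slots $m<t\le2m$ let it approach steady state before its output is used.

## 4 BUDGET THEOREM

### 4.1 The filter

The map $z\mapsto z+\psi(z)$ is an increasing homeomorphism of $\mathbb R$. Thus, for fixed $\hat\mu$, equation (4) has the form $Z_t=f(Z_{t-1},E_t)$, where $f$ is continuous and nondecreasing in its first argument.

**Lemma 4.1.** *If $z,e\in I$ and $z'=f(z,e)$, then $z'\in I$ and*

$$|z'-z|\le\frac{2R}{bh}\,(h+|z-\hat\mu|)(h+|z'-\hat\mu|).$$

*Proof.* The number $e-z'=\psi(z')-\psi(z)$ has the sign of $z'-z$. So $z'$ lies between $z$ and $e$, and $|\psi(z')-\psi(z)|\le R$. With $x=z-\hat\mu$ and $y=z'-\hat\mu$,

$$\psi(z')-\psi(z)=\frac b2\cdot\frac{h(y-x)+(y|x|-x|y|)}{(h+|x|)(h+|y|)}.$$

The term $y|x|-x|y|$ is zero or has the sign of $y-x$. The numerator therefore has absolute value at least $h|z'-z|$. ∎

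For $t\ge m$ define $\epsilon_t=\mu-\mathbb E[Z_t]$.

**Theorem 4.2.** *There are random variables $\tilde Z_m\le\tilde Z_{m+1}\le\dots\le Z_\infty$ in $I$, built from $\hat\mu$ and independent auxiliary randomness, such that $(\hat\mu,\tilde Z_t)$ has the distribution of $(\hat\mu,Z_t)$ for each $t$. Moreover:*

1. *$\mathbb E[Z_\infty]=\mu$.*
2. *The sequence $\epsilon_t$ is nonnegative and nonincreasing, and $\sum_{t>m}\epsilon_t\le b$.*
3. *$\mathbb E|Z_\infty-\mu|^p\le(2h)^p$.*

*Proof.* Let $e_1,e_2,\dots$ be i.i.d. copies of $E_1$, independent of everything else. Put $f_j=f(\cdot,e_j)$, $\tilde Z_m=E_{min}$, and

$$\tilde Z_{m+k}=f_1\circ f_2\circ\dots\circ f_k(E_{min}).$$

Reversing the order of i.i.d. inputs does not change the distribution, which gives the stated equality in law. Since $f_{k+1}(E_{min})\ge E_{min}$ and every $f_j$ is nondecreasing, the sequence is nondecreasing. Let $Z_\infty$ be its limit, and let $Z'$ be the corresponding limit built from $e_2,e_3,\dots$. Given $\hat\mu$, the variable $Z'$ has the distribution of $Z_\infty$ and is independent of $e_1$. By continuity,

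$$Z_\infty+\psi(Z_\infty)=\psi(Z')+e_1.\tag{6}$$

Taking expectations in (6) proves part 1.

The ordering of the $\tilde Z_t$ now shows that $\epsilon_t$ is nonnegative and nonincreasing. Summing (4) gives $\sum_{\tau=m+1}^t\epsilon_\tau=\mathbb E[\psi(Z_t)-\psi(Z_m)]\le b$. This proves part 2.

For part 3, first condition on $\hat\mu$. Put

$$u=Z'-\mu,\quad v=Z_\infty-\mu,\quad \xi=e_1-\mu,\quad c=h+|\hat\mu-\mu|,$$

and define $N\ge0$ by $N^p=\mathbb E[v^p]=\mathbb E[u^p]$. Let $H(z)=\int_\mu^z(y-\mu)^{p-1}\psi'(y)\,dy$. The function $(y-\mu)^{p-1}$ is increasing because $p$ is even. Together with (6), this gives

$$H(Z_\infty)-H(Z')\le v^{p-1}\big(\psi(Z_\infty)-\psi(Z')\big)=v^{p-1}(\xi-v).$$

The left side has mean zero. Therefore

$$\begin{aligned}
N^p&\le\mathbb E[v^{p-1}\xi]\overset{(a)}=\mathbb E[(v^{p-1}-u^{p-1})\xi]\\
&\overset{(b)}\le\frac{2R^2}{bh}\sum_{j=0}^{p-2}\mathbb E\big[|v|^j|u|^{p-2-j}(c+|u|)(c+|v|)\big]\\
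&\overset{(c)}\le\frac{2(p-1)R^2}{bh}N^{p-2}(c+N)^2\overset{(d)}\le\frac14N^{p-2}(c+N)^2,
\end{aligned}$$

where (a) holds because $\xi$ has mean zero and is independent of $u$; (b) factors the difference of powers and uses $|\xi|\le R$ and Lemma 4.1; (c) uses the Hölder and Minkowski inequalities; and (d) uses the definition of $h$. It follows that $N\le c$.

Now remove the conditioning to get $\|Z_\infty-\mu\|_{L^p}\le h+\|\hat\mu-\mu\|_{L^p}$. By Jensen's inequality,

$$\|\hat\mu-\mu\|_{L^p}\le\Big\|\frac1m\sum_{j=1}^m(E_j-e_j)\Big\|_{L^p}.$$

The summands are independent, symmetric, and bounded by $R$. Khintchine's inequality states that $\|\sum_j\pm a_j\|_{L^p}\le(p\sum_ja_j^2)^{1/2}$ for independent fair signs. Conditioning on the absolute values of the summands bounds the right side by $R\sqrt{p/m}$. This is at most $h$ by (3). ∎

### 4.2 The total shortage

For $t\le2m$ we have $k(t)\ge t/2$. Hence, by (3),

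$$\mathbb E|U_t-\mu|\le\sigma\sqrt{2/t},\qquad \sum_{t\le2m}\mathbb E|U_t-\mu|\le4\sigma\sqrt m\le b/4.\tag{7}$$

**Lemma 4.3.** *For oblivious or adaptive losses, $\sum_{t=1}^T\mathbb E[s_t]\le2b$.*

*Proof.* Suppose $r_{t-1},r_t\in[0,b]$ and $w_t\ge0$ satisfy $r_t\le r_{t-1}+E_t-U_t+w_t$. Put $y=B_{t-1}+E_t-\|Y_t\|_1$, so that $s_t=y^-$ and $B_t=\min\{y^+,B_{max}\}$. Then

$$s_t+(r_t-B_t)^+=(r_t-y)^+\le(r_{t-1}-B_{t-1})^++w_t.\tag{8}$$

The equality is checked separately for $y<0$, $0\le y\le B_{max}$, and $y>B_{max}$. The inequality uses $\|Y_t\|_1\le U_t$.

*Slots $t>2m$.* By (4), we may take $r_t=\psi(Z_t)$ and $w_t=0$. Summing (8) bounds the shortage on these slots by $b$.

*Slots $t\le2m$.* Take $r_0=0$ and let $r_t$ be the projection of $r_{t-1}+E_t-\mu$ onto $[0,b]$. With $\ell_t=(r_{t-1}+E_t-\mu)^-$, we may take $w_t=\ell_t+|U_t-\mu|$. The projection satisfies

$$(b-r_t)^2+2b\ell_t\le(b-r_{t-1}+\mu-E_t)^2.$$

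Taking expectations and summing gives $2b\sum_{t\le2m}\mathbb E[\ell_t]\le b^2+2m\sigma^2$. By (3), (7), and (8), the expected shortage on these slots is at most $b/2+b/256+b/4<b$. ∎

## 5 REGRET ANALYSIS

### 5.1 Part 1: The allocation

**Lemma 5.1.** *On every sample path,*

$$L_t(Y_t)\le W_t(U_t)-W_{t-1}(U_t)+\frac{G^2}{2(1/\eta+\alpha t)},\tag{9}$$

$$W_t(a)-W_t(a')\le Gt\,(a'-a)^+\qquad\forall a,a'\ge A_{min}.\tag{10}$$

*Proof.* At a point $x>0$ with amplitude $A\le A_{max}$, the second derivative of $\Phi$ in direction $v$ is

$$A_{max}\Big(\sum_i\frac{v(i)^2}{x(i)}-\frac{(\sum_iv(i))^2}A\Big)+\Big(\sum_iv(i)\Big)^2.$$

By Cauchy–Schwarz, $\sum_iv(i)^2/x(i)\ge\|v\|_1^2/A$. Since $A_{max}/A\ge1$, the second derivative is at least $\|v\|_1^2$. By continuity, $\Phi$ is 1-strongly convex in $\ell_1$ on $\mathcal X$.

Fix $x\in\mathcal X(U_t)$ and put $y=\|x-Y_t\|_1$. Strong convexity and the optimality of $Y_t$ give

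$$F_{t-1}(x)\ge W_{t-1}(U_t)+\tfrac12\big(1/\eta+\alpha(t-1)\big)y^2,\qquad L_t(x)\ge L_t(Y_t)-Gy+\tfrac12\alpha y^2.$$

Add these inequalities. Minimizing the right side over $y$ and the left side over $x$ proves (9).

For $a\ge a'$, (10) holds because $W_t$ is nonincreasing. For $a<a'$, take a minimizer for budget $a'$ and scale it down to amplitude $a$ if necessary. It moves by at most $a'-a$, and $\Phi$ does not increase. ∎

### 5.2 Part 2: The changing budget

Define $S=\sum_{t=1}^T[W_t(U_t)-W_{t-1}(U_t)]$.

**Lemma 5.2.** *If $T\le2m$, then for oblivious or adaptive losses*

$$\mathbb E[S]\le\mathbb E[W_T(\mu)]+3Gb.$$

*If $T>2m$ and the losses are oblivious, then*

$$\mathbb E[S]\le\mathbb E[W_T(Z_\infty)]+3Gb.$$

*Proof.* Since $W_0\ge0$, regrouping gives

$$S\le W_T(U_T)+\sum_{t=1}^{T-1}\big[W_t(U_t)-W_t(U_{t+1})\big].\tag{11}$$

A summand with $t<2m$ vanishes unless $t+1$ is a power of two $k\le m$. The difference $\hat\mu_k-\hat\mu_{k/2}$ has mean zero and variance $\sigma^2/k$. By (10), these summands have total expectation at most

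$$G\sigma\sum_{k=2,4,8,\dots,m}\sqrt k\le4G\sigma\sqrt m\le Gb/4.\tag{12}$$

*Case 1: $T\le2m$.* By (10), (7), and (3), $\mathbb E[W_T(U_T)-W_T(\mu)]\le G\sigma\sqrt{2T}\le Gb/8$. Together with (12), this proves the claim.

*Case 2: $T>2m$.* Each function $W_t$ is determined by the losses, so it is independent of the arrivals. We may therefore replace $Z_\tau$ by $\tilde Z_\tau$ in each expectation $\mathbb E[W_t(Z_\tau)]$.

The summand with $t=2m$ has expectation

$$\mathbb E[W_{2m}(\hat\mu)-W_{2m}(\tilde Z_{2m+1})]\overset{(a)}\le2mG\,\mathbb E(Z_\infty-\hat\mu)^+\overset{(b)}\le3mhG\le\tfrac34Gb,\tag{13}$$

where (a) uses (10) and $\tilde Z_{2m+1}\le Z_\infty$; and (b) holds because $Z_\infty-\hat\mu$ has mean zero and mean absolute value at most $2h+h$.

For $2m<t<T$, inequality (10) and the ordering in Theorem 4.2 give

$$\mathbb E[W_t(\tilde Z_t)-W_t(\tilde Z_{t+1})]\le Gt(\epsilon_t-\epsilon_{t+1}).$$

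In the same way, $\mathbb E[W_T(\tilde Z_T)]\le\mathbb E[W_T(Z_\infty)]+GT\epsilon_T$. Finally,

$$\sum_{t=2m+1}^{T-1}t(\epsilon_t-\epsilon_{t+1})+T\epsilon_T=2m\,\epsilon_{2m+1}+\sum_{t=2m+1}^T\epsilon_t\le2\sum_{t>m}\epsilon_t\le2b,\tag{14}$$

because $m\,\epsilon_{2m+1}\le\sum_{t=m+1}^{2m}\epsilon_t$. Substituting (12)–(14) into (11) completes the proof. ∎

### 5.3 Combining the two parts

Define the learning term

$$\Lambda=\frac{\Phi_{max}}\eta+\sum_{t=1}^T\frac{G^2}{2(1/\eta+\alpha t)}.$$

Unless stated otherwise we use $\eta=(A_{max}/G)\sqrt{(1+2\log n)/T}$, for which

$$\Lambda\le GA_{max}\sqrt{T(1+2\log n)}.$$

**Theorem 5.3 (Main theorem).** *Let $p\ge2$ be even and let $8pR\le b\le B_{max}$. Algorithm 1 satisfies the energy constraint (1) on every slot. For all oblivious losses,*

$$\boxed{\,Regret(T)\le\Lambda+5Gb+2T\,\Delta_p\!\Big(\frac{16pR^2}{b}\Big).\,}\tag{15}$$

*If $T\le2m$, then $Regret(T)\le\Lambda+5Gb$, and this holds for adaptive losses as well.*

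*Proof.* Feasibility was shown in Section 3.3. We have $L_t(X_t)\le L_t(Y_t)+Gs_t$. So Lemma 4.3 and (9) give

$$Regret(T)\le\mathbb E[S]-TV(\mu)+2Gb+\Lambda-\Phi_{max}/\eta.$$

For each fixed $a\ge A_{min}$, $\mathbb E[W_T(a)]\le TV(a)+\Phi_{max}/\eta$. When $T\le2m$, Lemma 5.2 now proves both claims.

When $T>2m$, the variable $Z_\infty$ is independent of the losses, and Lemma 5.2 gives

$$Regret(T)\le\Lambda+5Gb+T\big(\mathbb E[V(Z_\infty)]-V(\mu)\big).$$

It remains to note that

$$\begin{aligned}
\mathbb E[V(Z_\infty)]-V(\mu)&\overset{(a)}=\mathbb E[D(Z_\infty)]\overset{(b)}\le\mathbb E\big[\Delta(|Z_\infty-\mu|)\big]\\
&\overset{(c)}\le\Delta_p(2h)\,\mathbb E\Big[1+\frac{|Z_\infty-\mu|^p}{(2h)^p}\Big]\overset{(d)}\le2\Delta_p(2h),
\end{aligned}$$

where (a) uses $\mathbb E[Z_\infty]=\mu$; (b) uses (2); (c) uses the monotonicity of $\Delta$ below $2h$ and the definition of $\Delta_p$ above $2h$; and (d) is part 3 of Theorem 4.2. ∎

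### 5.4 Choosing the parameters

The choice $p=2$, $b=16R\sqrt T$ gives $T\le2m$. Thus Theorem 5.3 contains the regret and battery orders of [1], under the hypotheses of [1]. The next result reduces the battery with no smoothness assumption.

**Corollary 5.4 (Lipschitz losses).** *Fix oblivious losses and $\delta\in(0,1]$. There is a set $\mathcal N$ of Lebesgue measure at most $\delta R$ such that, for every arrival distribution on $I$ with mean outside $\mathcal N$, Algorithm 1 with $p=2$ satisfies*

$$Regret(T)\le\Lambda+5Gb+\frac{8GRT}{\delta}\Big(\frac{32R}b\Big)^2.$$

*In particular, for $\delta\ge T^{-1/2}$, capacity $b=32RT^{1/4}/\sqrt\delta$ gives $Regret(T)\le\Lambda+168GR\sqrt T$.*

*Proof.* The function $V$ does not depend on the arrival distribution. Its second derivative is a nonnegative measure $\kappa$ of total mass at most $G$, and

$$\Delta(r)=\int(r-|a-\mu|)^+\,\kappa(da)\le r\,\kappa\big((\mu-r,\mu+r)\big).$$

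Put $\lambda=4G/(\delta R)$. Let $\mathcal N$ be the open set of $\mu$ for which $\Delta(r)>\lambda r^2$ for some $r>0$. Each point of $\mathcal N$ is the center of an open interval $J$ with $|J|<2\kappa(J)/\lambda$.

A compact subset of $\mathcal N$ has a finite cover by such intervals. In a minimal subcover, no point lies in three intervals. Hence the subset, and therefore $\mathcal N$, has measure at most $4G/\lambda=\delta R$.

For $\mu\notin\mathcal N$ we have $\Delta_2(r)\le\lambda r^2$. Substitute this into (15). ∎

Under smoothness, only two mean rates need to be excluded. Suppose that the losses are differentiable and that, for some $\beta\ge0$ and $\nu\in(0,1]$,

$$\|\nabla L_t(x)-\nabla L_t(y)\|_\infty\le\beta\|x-y\|_1^\nu,\qquad d:=\min\{\mu-A_{min},|A_{max}-\mu|\}>0.\tag{16}$$

**Corollary 5.5 (Smooth and linear losses).** *For oblivious losses satisfying (16),*

$$Regret(T)\le\Lambda+5Gb+4\beta T(2h)^{1+\nu}+2GdT(2h/d)^p,\qquad 2h=16pR^2/b.\tag{17}$$

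*Proof.* Fix $r\le d$ and a realization of the losses. Let $\bar L$ be their time average. Let $X^*$ minimize $\bar L$ over $\mathcal X(\mu)$, and put $A^*=\|X^*\|_1$.

If $A^*\le\mu-r$, take $X^\pm=X^*$. Otherwise $\mu<A_{max}$, and we take $X^\pm=(1\pm r'/A^*)X^*$, where $r'=A^*-\mu+r\in(0,r]$. In both cases $X^\pm\in\mathcal X(\mu\pm r)$, and (16) gives

$$\bar L(X^+)+\bar L(X^-)-2\bar L(X^*)\le2\beta r^{1+\nu}.$$

Thus $\Delta(r)\le2\beta r^{1+\nu}$ for $r\le d$. For $r>d$ use $\Delta(r)\le Gr$. Since $p\ge1+\nu$, these bounds give $\Delta_p(2h)\le2\beta(2h)^{1+\nu}+Gd(2h/d)^p$. ∎

With $G,R,A_{max},\beta,d$ fixed, three choices are of interest.

- **Hölder gradients.** Take $p=2$ and $b=16RT^{1/(2+2\nu)}$. The regret is $O(\sqrt{T\log(2n)})$. For smooth losses, including those of Section 1.1, $\nu=1$ and the capacity is $16RT^{1/4}$.
- **Linear losses.** Here $\beta=0$. Take the least even $p\ge\max\{2,\log_2T\}$ and $b=8pR\max\{1,4R/d\}$. The last term of (17) is at most $2Gd$, so capacity $O(\log T)$ gives regret $O(\sqrt{T\log(2n)})$.
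- **Strongly convex losses.** If $\alpha>0$, then $\eta=\infty$ gives $\Lambda\le G^2(1+\log T)/(2\alpha)$. For $\nu=1$ and $B_{max}\ge16R$, take $p=2$ and $b=\min\{B_{max},16RT^{1/3}\}$. For fixed $\alpha$,
$$Regret(T)=O(T^{1/3}+T/B_{max}^2).\tag{18}$$
By Corollary 5.4, the same order holds without smoothness for all but any fixed fraction of the mean rates.

### 5.5 A first-order implementation

Step 2 of Algorithm 1 solves a convex program involving all past losses. Under (16), it can be replaced by a step that uses one gradient and $O(n)$ operations, as in [1].

Use $2n$ experts. For each subsystem $i$, one expert puts energy $A_{min}$ on $i$ and another puts $\min\{U_t,A_{max}\}$ on $i$. Each is charged the inner product of its vector with $\nabla L_t(X_t)$. Let $Y_t\in\mathcal X(U_t)$ be their average under exponential weights. For $K$ experts with losses in an interval of length $\ell$, this method with rate $\ell^{-1}\sqrt{8\log K/T}$ has regret at most $\ell\sqrt{(T/2)\log K}$ [14, Theorem 2.2].

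**Proposition 5.6.** *For oblivious losses satisfying (16), this variant satisfies (17) with $\Lambda=GA_{max}\sqrt{2T\log(2n)}$.*

*Proof.* Condition on the losses. Write the best fixed decision as $A^*P^*$, where $P^*$ is a probability vector. Define

$$x(a)=\big[(1-\theta)A_{min}+\theta\min\{a,A_{max}\}\big]P^*,$$

with $\theta\in[0,1]$ chosen so that $x(\mu)=A^*P^*$. The sequence $x(U_t)$ is a fixed mixture of the experts. By convexity and the experts bound,

$$\sum_tL_t(X_t)\le\sum_tL_t(x(U_t))+\Lambda+G\sum_ts_t.$$

Lemma 4.3 still applies, since it used only $\|Y_t\|_1\le U_t$.

Each map $a\mapsto L_t(x(a))$ is $G$-Lipschitz. By (7) and Theorem 4.2, replacing every $U_t$ by $Z_\infty$ changes the expected sum by at most $G(b/4+4mh+b)\le3Gb$.

Let $v(a)=\bar L(x(a))$. The map $x(\cdot)$ is affine on $[\mu-d,\mu+d]$. Using (16) inside this interval and the Lipschitz bound outside it,

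$$v(a)-v(\mu)-v'(\mu)(a-\mu)\le\beta|a-\mu|^{1+\nu}+2Gd\,(|a-\mu|/d)^p.$$

Set $a=Z_\infty$, take expectations, and apply parts 1 and 3 of Theorem 4.2. ∎

## 6 LOWER BOUNDS

The bounds in this section apply to every causal controller satisfying (1). The controller may be randomized and may know the arrival distribution.

Let $O_t=B_{t-1}+E_t-B_t\ge\|X_t\|_1$ be the energy spent or lost to overflow on slot $t$. Put $u_t=O_t-\mu$ and $\xi_t=E_t-\mu$. Then $\xi_t$ is independent of $B_{t-1}$, and

$$B_t=B_{t-1}+\xi_t-u_t.\tag{19}$$

### 6.1 The second difference is unavoidable

**Theorem 6.1.** *Suppose $L_t=L$ for all $t$, where $L$ is any deterministic loss satisfying Section 2.1. For every arrival distribution and every $T$,*

$$Regret(T)\ge T\,\Delta\Big(\frac{\sigma^2}{4(B_{max}+R)}\Big).$$

*Proof.* Let $r=\sigma^2/(4(B_{max}+R))$ and $z_t=B_t-B_{max}/2$. By (19),

$$(z_{t-1}+\xi_t)^2-z_t^2=u_t(z_{t-1}+\xi_t+z_t)\le(B_{max}+R)|u_t|.$$

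Take expectations, sum, and use $z_T^2\le z_0^2$. This gives $\sum_t\mathbb E|u_t|\ge4rT$. Since $\sum_t\mathbb E[u_t]=-\mathbb E[B_T]$, we obtain

$$\sum_t\mathbb E[u_t^+]\ge2rT-\tfrac12\mathbb E[B_T],\qquad\sum_t\mathbb E[u_t^-]\ge2rT.$$

Because $L(X_t)\ge V(O_t)$, definition (2) gives

$$Regret(T)\ge|g|\,\mathbb E[B_T]+\sum_t\mathbb E[D(\mu+u_t)].$$

This settles the case $r=0$. For $r>0$, since $D$ is convex and nonnegative with $D(\mu)=0$,

$$D(\mu+u)\ge\frac{D(\mu+r)}r(u^+-r)+\frac{D(\mu-r)}r(u^--r)\qquad\forall u\in\mathbb R.$$

Combining the last three displays,

$$Regret(T)\ge T\Delta(r)+\Big(|g|-\frac{D(\mu+r)}{2r}\Big)\mathbb E[B_T].$$

Since $V$ is nonincreasing, $D(\mu+r)\le|g|r$. So the last term is nonnegative. ∎

To match Section 5.4, let $n=1$, $\mathcal X=I=[0,1]$, and let $E_t$ be Bernoulli with mean $\mu\in[1/4,3/4]$. Then $\sigma^2\ge3/16$. So $Regret(T)\ge T\Delta(r)$ with $r=1/(24(B_{max}+1))$. For nonincreasing $L$ we have $V=L$ on $[0,1]$.

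**Hölder gradients.** Take $\mu=1/2$ and $L(x)=((1/2-x)^+)^{1+\nu}$. The regret is at least $Tr^{1+\nu}$, so $O(\sqrt T)$ regret requires $B_{max}=\Omega(T^{1/(2+2\nu)})$. The wireless loss $L(x)=-\log(1+x)$ has $L''\ge1/4$. Its regret is at least $Tr^2/4$, so it requires $B_{max}=\Omega(T^{1/4})$.

**Lipschitz losses.** Let $T^{-1/2}\le\delta\le1/4$ and $M=\lfloor\delta/r\rfloor+1$. Choose $M$ disjoint intervals of length $r$ in $[1/4,3/4]$, with midpoints $a_1,\dots,a_M$. Their total length exceeds $\delta$. Take $L(x)=\frac1M\sum_j(a_j-x)^+$. For every $\mu$ in these intervals,

$$Regret(T)\ge\frac{Tr}{2M}\ge\frac{Tr^2}{2(\delta+r)}\ge\frac T4\min\Big\{r,\frac{r^2}\delta\Big\}.$$

Hence $O(\sqrt T)$ regret outside a set of measure $\delta$ requires $B_{max}=\Omega(T^{1/4}/\sqrt\delta)$.

The upper and lower bounds can also be compared on each individual instance.

**Corollary 6.2.** *Fix a deterministic loss sequence with time average $\bar L$, and arrivals with $\sigma>0$. Let $\mathrm{Opt}(B')$ be the infimum of the regret over controllers with capacity $B'$ that face the known loss $\bar L$ on every slot. Let $p\ge\max\{2,\log_2T\}$ be even. With capacity $b=128p(R/\sigma)^2(B'+R)$, Algorithm 1 on the original sequence satisfies*

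$$Regret(T)\le\Lambda+6Gb+2\,\mathrm{Opt}(B').$$

*Proof.* Splitting the supremum at $4h$ gives $\Delta_p(2h)\le\Delta(4h)+4Gh2^{-p}$. So the last term of (15) is at most $2T\Delta(4h)+Gb$. The two problems have the same value function, and $4h=\sigma^2/(4(B'+R))$. Apply Theorem 6.1. ∎

### 6.2 Oblivious versus adaptive losses

**Theorem 6.3.** *Let $n=1$ and $\mathcal X=[0,1]$. Let $E_t=2$ with probability $1/4$ and $E_t=0$ otherwise.*

1. *For $L_t(x)=-x$ and $k=\lceil B_{max}\rceil+1$, we have $Regret(T)\ge\lfloor T/k\rfloor4^{-k}$.*
2. *For some adaptive linear losses with $G=1$, we have $Regret(T)\ge T/(8(B_{max}+2))$.*

*Proof.* In part 1 the regret is $\mathbb E\sum_t(E_t-X_t)$, which is at least the expected overflow. Divide time into blocks of $k$ slots. With probability $4^{-k}$, all arrivals in a given block equal 2, and then at least one unit overflows.

For part 2, put $C=B_{max}+2$ and $L_t(x)=-c_tx$, where $c_t=1-B_{t-1}/C$. The function $H(y)=y-y^2/(2C)$ is increasing on $[0,C]$. Hence

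$$H(B_t)\le H(B_{t-1}+E_t-X_t)=H(B_{t-1})+c_t(E_t-X_t)-\frac{(E_t-X_t)^2}{2C}.$$

Since $X_t\le1$, we have $\mathbb E(E_t-X_t)^2\ge1/4$. Also $c_t$ is independent of $E_t$, and $H(B_T)\ge H(B_0)$. Summing gives

$$Regret(T)=\sum_t\mathbb E[c_t(\mu-X_t)]=\sum_t\mathbb E[c_t(E_t-X_t)]\ge\frac T{8C}.\qquad∎$$

On this one system, $O(\sqrt T)$ regret takes capacity $\Theta(\log T)$ against oblivious linear losses and $\Theta(\sqrt T)$ against adaptive ones.

### 6.3 Strongly convex losses

Without energy constraints, strong convexity gives logarithmic regret. With them, it does not, however large the battery is.

**Theorem 6.4.** *Let $n=1$, $\mathcal X=[0,1]$, and let $E_t$ be Bernoulli with mean $1/2$. Let*

$$L_t(x)=\tfrac12(x-\tfrac12)^2-(2-t/T)(x-\tfrac12).$$

*For every battery capacity, $Regret(T)\ge T^{1/3}/7-1/2$.*

*Proof.* We have $X_t\le O_t\le\max\{X_t,E_t\}\le1$. Each $L_t$ decreases on $[0,1]$ and vanishes at $\mu=1/2$. Put $\bar B=\frac1T\sum_{t=1}^T\mathbb E[B_t]$. By (19) and summation by parts,

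$$Regret(T)\ge\sum_t\mathbb E\big[\tfrac12u_t^2+(2-t/T)(B_t-B_{t-1})\big]\ge\tfrac12\sum_t\mathbb E[u_t^2]+\bar B.\tag{20}$$

Let $H(y)=((2\bar B+\tfrac12-y)^+)^2$. This function is convex and nonincreasing, and it is $(4\bar B+2)$-Lipschitz on $[-1/2,\infty)$. Since $\xi_t=\pm1/2$ with equal probability,

$$\mathbb E[H(B_t)]+(4\bar B+2)\,\mathbb E|u_t|\ge\mathbb E[H(B_{t-1}+\xi_t)]\ge\mathbb E[H(B_{t-1})]+\tfrac14\Pr[B_{t-1}\le2\bar B].$$

By Markov's inequality, these probabilities sum to at least $T/2$. Also $H(B_T)\le H(B_0)$. With $w=2\bar B+1$, it follows that $\sum_t\mathbb E|u_t|\ge T/(16w)$. Applying Cauchy–Schwarz in (20), and then the arithmetic-geometric mean inequality,

$$Regret(T)\ge\frac T{512w^2}+\frac w4+\frac w4-\frac12\ge3\Big(\frac T{8192}\Big)^{1/3}-\frac12\ge\frac{T^{1/3}}7-\frac12.\qquad∎$$

The loss $-\log(1+x)$ of Section 6.1 is also smooth and strongly convex. Hence both terms of (18) are necessary.

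## 7 CONCLUSION

Against losses that do not react to the energy source, the cost of a finite battery is governed by the curvature of the hindsight value function at the mean arrival rate. Computing the budget from the arrivals alone lowers the capacity needed for $O(\sqrt{T\log n})$ regret from order $\sqrt T$ to order $T^{1/4}$. This holds for all Lipschitz convex losses at most mean rates, and for smooth losses at all but two. The lower bounds show that the exponent, the size of the exceptional set, and the exclusion of adaptive adversaries are all necessary. The numerical constants have not been optimized. It remains open whether Corollary 5.4 can be attained with one subgradient per slot, and whether the logarithmic factor in Corollary 6.2 can be removed.
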